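# When One Predictor Labels a Batch: The Critical Batch Size for Stochastic Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic replay, each training label is true with probability $\rho$ and is otherwise drawn from a hidden earlier predictor of the learner. For $\rho<1/2$, this can force linear loss. We ask what changes when the selected predictor labels a batch of $m$ adversarial inputs, as a teacher does in self-training. The answer is governed by the Littlestone dimension $d$. For every $\rho\in(0,1/2)$ and $d\ge24$, all classes of dimension at most $d$ admit sublinear loss if and only if $m\ge d$. For $d\ge3$ and $m\ge d-1+\lfloor2\log_2d\rfloor$, the worst-case minimax loss is $\widetilde\Theta(T^{1-1/(2d-3)})$. The learner attains these bounds by placing a faint mark on each version of its predicted probabilities. With binary predictions, the worst-case loss stays linear, but the number of errors per batch is only $\min\{m/2,\log_2d\}\pm O(\log\log d)$. This follows from an uncertainty principle, under which $M$ binary sources can hide at most $\log_2M$ expected errors in a batch.

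## 1 Introduction

A self-training pipeline chooses a teacher model and uses it to label many examples (Xie et al., 2020). The teacher's identity may later be lost, and its labels may be mixed with verified ones. The labels still share an origin, and their correlations carry information about it. *How many labels must a hidden predictor produce at once before the learner can undo its influence?*

Dmitriev et al. (2026) introduced online learning against an adversary that replays the learner's earlier predictions. Anonymous (2026) added probability-valued predictors and hidden audits at rate $\rho$. That work shows that every fixed $\rho<1/2$ forces linear loss on $K$ thresholds when $T\le K^{1/2-\varepsilon}$. It recovers small loss by restricting the age of the source or by supplying information about how each label was generated. In both papers, a selected source produces one label.

We let the selected source label $m$ inputs, with an independent audit for each label. The adversary knows the target, chooses all the inputs, and may select any earlier predictor. Neither the source nor the audits are disclosed. We obtain three results for every $\rho\in(0,1/2)$.

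1. **The critical batch size is the Littlestone dimension.** If $m<d$, some class of dimension at most $d$ forces linear loss. If $m\ge d\ge24$, every such class admits sublinear loss (Theorem 3.1). The transition does not depend on the audit rate.
2. **The dimension also determines the minimax exponent.** For $d\ge3$ and $m\ge d-1+\lfloor2\log_2d\rfloor$, the minimax loss is $T^{1-1/(2d-3)}$ up to a factor $(\log T)^{1/(2d-3)}$ (Theorem 3.2). The exponents are $2/3,4/5,6/7,\dots$, and no fixed larger batch size improves them.
3. **Binary sources hide logarithmically many errors.** For binary predictors, the optimal long-run loss per batch is $\min\{m/2,\log_2d\}$ up to an additive $O(\log\log d)$ (Theorem 4.1). It stays bounded as the batch grows and as audits become rare.

## 2 Model and Learning Objective

**Predictions and replay.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class on a countable domain. The class, horizon $T$, batch size $m$, and audit rate $\rho\in(0,1/2)$ are known. A target $h^*\in\mathcal H$ is fixed before play. On round $t$, the learner submits any function $p_t:\mathcal X\to[0,1]$. We call the set of earlier functions the *archive*.

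**Interaction and feedback.** After seeing $p_t$, the adversary chooses a batch $x_t\in\mathcal X^m$, with repetitions allowed, and a source $S_t<t$. It may use the target, the history, and its own randomness. Functions act on batches coordinatewise, and $y_t^*=h^*(x_t)$. For $b\in\{0,1\}^m$ and $z\in[0,1]^m$, put

$$P_{b,z}=\bigotimes_{i=1}^m\operatorname{Bern}\big(\rho b_i+(1-\rho)z_i\big).$$

The learner observes only $x_t$ and $Y_t\sim P_{y_t^*,\,p_{S_t}(x_t)}$. Round one has no source, and $Y_1=y_1^*$. When the true labels are $b$, the feedback laws available to the adversary form the set

$$\mathcal C_t(b)=\operatorname{conv}\{P_{b,p_s(x_t)}:s<t\}.$$

We omit $t$ when the archive and batch are fixed.

**Learning objective.** The deployment loss is $L_T=\sum_{t\le T}\|p_t(x_t)-y_t^*\|_1$. The Littlestone dimension $\operatorname{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree of inputs whose label paths are all realized by $\mathcal H$. We study

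$$\mathcal R_T(d,m)=\sup_{\operatorname{Ldim}(\mathcal H)\le d}\ \inf_{\mathsf{Alg}}\ \sup_{h^*,\mathsf{Adv}}\mathbb EL_T,$$

where the learner may randomize. The value $\mathcal R_T^{\rm bin}(d,m)$ restricts every $p_t$ to be binary. For $m=1$, the protocol is the improper game of Anonymous (2026).

Throughout,

$$\alpha=\frac{1-2\rho}{2(1-\rho)},\qquad \Delta=\min\{\rho,1-2\rho\},\qquad H^2(P,Q)=\sum_y\Big(\sqrt{P(y)}-\sqrt{Q(y)}\Big)^2.$$

Distances to and between sets are infima. We use $\|P-Q\|_1\le2H(P,Q)$.

## 3 The Critical Batch Size

### 3.1 Minimax Laws

**Theorem 3.1 (Critical batch size).** *Fix $\rho\in(0,1/2)$.*

*(a) If $1\le m<d$, then $\mathcal R_T(d,m)\ge\min\{\alpha m,1/2\}(T-1)$.*

*(b) If $m\ge d\ge24$, then $\mathcal R_T(d,m)=o(T)$.*

A logarithmic number of further inputs allows us to determine the rate.

**Theorem 3.2 (Minimax rate above the critical size).** *Let $d\ge3$ and $m\ge d-1+\lfloor2\log_2d\rfloor$. There are $c,C>0$, depending only on $d,m,\rho$, such that for all $T\ge2$,*

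$$c\,T^{1-\frac1{2d-3}}\ \le\ \mathcal R_T(d,m)\ \le\ C\,T^{1-\frac1{2d-3}}(\log T)^{\frac1{2d-3}}.$$

*The lower bound holds for every $m\ge1$.*

*Remark 3.1* (**Scope**). Each lower bound uses a single class for all horizons. Up to an additive one, it also holds for a finite class of size polynomial in $T$. For $3\le d<24$, the theorems locate the critical size only between $d$ and $d-1+\lfloor2\log_2d\rfloor$. We do not determine the exponent for $d\le m<d-1+\lfloor2\log_2d\rfloor$.

*Remark 3.2* (**The shared source is essential**). If every label may have its own source, then a class of dimension at most two forces loss $\alpha m(T-1)$ for every $m$ (Appendix A.2). The gain therefore comes from the dependence among the labels.

### 3.2 Why the Dimension Sets the Batch Size

**Marks make the sources distinguishable.** Fix $u_1,\dots,u_d\in(0,1)$ that are algebraically independent over $\mathbb Q(\rho)$. When the learner's $j$th binary hypothesis is $f_j$, it deploys

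$$p^{(j)}=(1-\eta)f_j+\eta u_j.\tag{1}$$

The clipping rule of Anonymous (2026) mixes every version with the constant $1/2$. In (1), each version has its own constant, so different versions have different scores at every input.

Suppose two candidate label vectors agree on $d-1$ inputs. Interpolation on those inputs gives an unbiased estimate of which of $d$ sources was used. The learner can then subtract the replay contribution at a disputed input. If the candidates disagree on more than $2\log_2d$ inputs, the uncertainty principle of Section 4 separates them without marks. An algebraic argument covers the remaining cases down to $m=d$.

**Proposition 3.3 (Separation by marks).** *There are $c,\eta_0>0$, depending only on $d,\rho$ and the fixed marks, with the following property. Let $\eta\in(0,\eta_0]$ be rational, and let the archive be $p^{(1)},\dots,p^{(M)}$ with $M\le d$. Fix a batch $x$ and distinct $b,b'\in\{0,1\}^m$.*

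*(a) If $m\ge d\ge24$, then $\mathcal C(b)\cap\mathcal C(b')=\varnothing$.*

*(b) Let $d\ge3$ and $m\ge d-1+\lfloor2\log_2d\rfloor$. Suppose that $M<d$, or that $f_d(x_i)=b_i$ whenever $b_i=b_i'$. Then $H^2(\mathcal C(b),\mathcal C(b'))\ge c\eta^{2d-4}$.*

Separation lets the learner decode all but $O(\eta^{-(2d-4)}\log T)$ batches in case (b). It changes version only when the decoded labels lower the Littlestone dimension, so it needs at most $d$ marked versions. Balancing the decoding cost against the marking cost $\eta T$ gives Theorem 3.2.

**Why smaller batches fail.** The adversary first forces the learner to produce $d$ versions with prescribed predictions. It then fills $m-1$ positions with copies of one input whose label is known. These copies reveal only the first $m-1$ moments of the source's score there. When $m<d$, some signed combination of the sources is invisible in these moments. The last position holds an input whose prediction history follows the signs of this combination, and its label is completely hidden. For larger batches, approximate moment matching gives the lower bound in Theorem 3.2.

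## 4 How Much Can Binary Sources Hide?

Binary predictors cannot carry a faint mark. Even so, a shared source limits the number of errors that can persist.

**Theorem 4.1 (Loss with binary predictions).** *Let $d\ge2$, $\varepsilon\in(0,1/4]$, and $M=\lceil d/\varepsilon^4\rceil$. For all $m,T\ge1$,*

$$\mathcal R_T^{\rm bin}(d,m)\ge\min\{\lfloor m/2\rfloor,\lfloor\log_2d\rfloor-1\}\,(T-1),\tag{2}$$

$$\mathcal R_T^{\rm bin}(d,m)\le(1+15\varepsilon)\,T\log_2M+mM^{C_\rho/\varepsilon^2}\log(mT+1),\tag{3}$$

*where $C_\rho$ depends only on $\rho$. Moreover, for $d\ge16$ and a universal constant $C$,*

$$\limsup_{T\to\infty}\frac{\mathcal R_T^{\rm bin}(d,m)}T\le\min\Big\{\frac m2,\ \log_2d+4\log_2\log_2d+C\Big\}.\tag{4}$$

The upper bound rests on the following inequality. For a random binary vector $b$, let $\operatorname{risk}(b)=\sum_i\min\{\mathbb P(b_i=0),\mathbb P(b_i=1)\}$. This is the expected number of errors of the best fixed guess.

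**Proposition 4.2 (Uncertainty principle for replay).** *Suppose the archive consists of at most $M$ binary predictors. Let $Q$ be a distribution on $\{0,1\}^m$, and let $J\subseteq[m]$. If a random vector $b$ almost surely satisfies $\inf_{P\in\mathcal C(b)}\|P-Q\|_1<(\Delta^2/8)^{|J|}$, then*

$$\operatorname{risk}(b_J)\le\log_2M.$$

Thus any prior on label vectors that can all produce the same feedback law has risk at most $\log_2M$. Equality is attained when $M$ is a power of two (Appendix A.3). Inequality (3) follows by learning with an archive of size close to $d$.

*Remark 4.1* (**The value of stochastic predictions**). With a disclosed source, Anonymous (2026, Theorem 5.1) finds that a stochastic predictor in the archive can raise the loss. With a hidden source shared by a batch, stochastic predictions are necessary for sublinear loss. For $d\ge4$ and large $m$, binary learners lose $\Theta(T)$, whereas marked learners lose $o(T)$.

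*Remark 4.2* (**Thresholds**). The class of $K$ thresholds has $d=\lfloor\log_2K\rfloor$. By (3), its loss per input is at most $O((\log\log K)/m)+(\log K)^{O_\rho(1)}\log(mT+1)/T$. For $m=1$, that loss is bounded away from zero throughout the horizon range of Anonymous (2026, Theorem 3.1).

## 5 Related Work

**Replay and provenance.** The closest work is Anonymous (2026). Its Theorem W.6 gives loss of order $\min\{T,\operatorname{ExThD}(\mathcal H)/\rho\}$ for $m=1$ and fixed $\rho<1/3$. The extended threshold dimension in this bound can be arbitrarily large at constant Littlestone dimension (Dmitriev et al., 2026). Our lower bounds follow the plan of Anonymous (2026), which first induces misleading predictors and then reuses them. Kanabar & Gastpar (2026) study watermarking and masking in recursive distribution estimation. Our marks are read from the ordinary labels, with no separate detector.

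**Mixtures from grouped samples.** Identifying a mixture with $M$ unknown components requires groups of size $2M-1$ in general (Teicher, 1963; Rabani et al., 2014; Vandermeulen & Scott, 2015). Moment matching, and the linear independence of $M$ product laws on $M-1$ separated coordinates, are standard in this area (see Gordon & Schulman, 2021). Chen & Moitra (2019) show that moments of logarithmic order determine mixtures of subcubes. In our problem the learner designs the components, pays for separating them, and must control their number. The two-vector case of Proposition 4.2 is a support inequality of the type proved by Donoho & Stark (1989). The sharp leading constant in Theorem 4.1 uses the version for arbitrary priors.

**Learning with adversarial noise laws.** Wu et al. (2023) bound online classification error through the Hellinger gap of a given noise kernel. Here the gap is zero for natural learners and has to be created. Our forecasting step is a variant of the market estimator of Appel & Kosoy (2025). Our version update uses a union bound over the leaves of a shattered tree, as in the construction of excellent sets by Malliaris & Shelah (2014).

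## 6 Conclusion

A hidden source that labels a batch reveals enough about itself to permit learning at every positive audit rate. For $d\ge24$, the required batch size in the worst case is exactly the Littlestone dimension. Slightly above this size, the dimension also fixes the minimax exponent. Without marks, about $\log_2d$ errors per large batch remain. Our learners are improper, and we make no claim about their computational efficiency.

---

# Appendix

Besides the minimax theorem, we use three standard facts. We set $\operatorname{Ldim}(\varnothing)=-1$.

- **(F1)** (Littlestone, 1988.) The optimal deterministic mistake bound with true labels equals $\operatorname{Ldim}$. Every nonempty class $\mathcal V$ of finite dimension has a binary predictor $f$ with $\operatorname{Ldim}\{h\in\mathcal V:h(x)\ne f(x)\}<\operatorname{Ldim}(\mathcal V)$ for all $x$.
- **(F2)** (Ben-David et al., 2009.) If $\operatorname{Ldim}(\mathcal H)\le d$, then for each $n$ there are at most $\sum_{i\le d}\binom ni$ deterministic online experts, which see only inputs, with the following property. For every sequence of $n$ inputs and every $h\in\mathcal H$, some expert outputs the labels of $h$.
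- **(F3)** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2.) Exponentially weighted averaging of $N$ experts, tuned for $n$ steps, has absolute-loss regret at most $\sqrt{(n/2)\log N}$ on every prefix of length at most $n$.

## A Lower Bounds

### A.1 A class that dictates the archive

Fix a finite set $I$ of columns, patterns $\sigma_1,\dots,\sigma_\ell\in\{0,1\}^I$, and a family $\mathcal T\subseteq\{0,1\}^I$ with at least two members. Let $\mathcal X=\mathbb N^\ell\times I$, where $0\in\mathbb N$. For $w\in\mathbb N^\ell$ and $\tau\in\mathcal T$, define

$$h_{w,\tau}(v,i)=\begin{cases}\sigma_j(i),&\text{if $v$ and $w$ first differ in position $j$},\\ \tau(i),&\text{if }v=w.\end{cases}$$

The resulting class satisfies

$$\operatorname{Ldim}(\mathcal H)\le\ell+\operatorname{Ldim}(\mathcal T\setminus\{\sigma_\ell\}).\tag{5}$$

To see this, suppose a learner with true labels knows $w_{<j}$. It knows the label of $(v,i)$ unless $v_{<j}=w_{<j}$, and in that case it predicts $\sigma_j(i)$. A mistake reveals $w_j=v_j$. The $\ell$th mistake also reveals that $\tau\ne\sigma_\ell$. Fact (F1) now gives (5).

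Call predictors $p^{(1)},\dots,p^{(\ell)}$ an *$\eta$-trap* if $|p^{(j)}(w,i)-\sigma_j(i)|\le\eta$ for all $j,i$. A *test* for a trap consists of a batch in $\{w\}\times I$ that does not depend on $\tau$, and a distribution over the $\ell$ sources for each $\tau$.

**Lemma A.1 (Forcing a trap).** *Let $\tau$ be uniform on $\mathcal T$, and let $g(0)=0$. Suppose every $\eta$-trap has a test whose first $n$ repetitions cost at least $g(n)$ in expectation, for every $n$ and every learner whose initial information is independent of $\tau$. Then the minimax loss on $\mathcal H$ is at least*

$$\min_{0\le n\le T-1}\{m\eta\,(T-1-n)+g(n)\}.$$

*For binary learners and $\eta=0$, the factor $m\eta$ may be replaced by $m$.*

*Proof.* Before play, draw $w$ uniformly from $\{1,\dots,W\}^\ell$, independently of $\tau$ and the learner's seed. The adversary starts in stage $j=1$.

After seeing $p_t$, it checks whether $|p_t(v,i)-\sigma_j(i)|\le\eta$ for all $(v,i)$ with $v_{<j}=w_{<j}$. If so, it records $p^{(j)}=p_t$, increases $j$, and checks again. Otherwise it queries $m$ copies of the first violating input in a fixed enumeration. Call this a building round. When $j$ passes $\ell$, the recorded predictors form an $\eta$-trap. The adversary fills that round with inputs having $v=(0,\dots,0)$ and repeats the test on all later rounds. Before the test, it uses source one whenever a source is needed.

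Consider an ideal experiment in which each stage-$j$ query $(v,i)$ has true label $\sigma_j(i)$. Every building round then costs at least $m\eta$, or $m$ for binary learners. Everything before the test is independent of $\tau$. Conditioning on that history proves the stated bound in the ideal experiment.

In this experiment, the event that round $t$ makes a stage-$j$ query, together with that query, is determined by $w_{<j}$ and randomness independent of $w$. Hence the probability that some stage-$j$ query has $v_j=w_j$ is at most $T/W$. Outside this event, the experiment coincides with the real game against $h_{w,\tau}$. The expected losses differ by at most $mT^2/W$. Some fixed target attains the average, and we let $W\to\infty$. ∎

Taking $W=mT^2$ and replacing $\mathbb N$ by $\{0,\dots,W\}$ gives the finite classes of Remark 3.1.

### A.2 Matching the moments of the marks

Let $\ell\ge2$ and $I=\{\bot\}\cup\{0,1\}^\ell$. Put $\sigma_j(\bot)=0$, and $\sigma_j(i)=i_j$ for $i\in\{0,1\}^\ell$. The family $\mathcal T$ will have two members, which agree at $\bot$ and differ in every other column.

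Fix an $\eta$-trap with $\eta\le\alpha$, and write $z_j=p^{(j)}(w,\bot)\in[0,\eta]$. Choose $c\in\mathbb R^\ell$ with

$$\sum_jc_jz_j^k=0\quad(0\le k\le\ell-2),\qquad\sum_j|c_j|=2.\tag{6}$$

This is possible because there are $\ell-1$ homogeneous equations. The positive entries of $c$ sum to $1$, and the negative entries sum to $-1$.

Select the column $i$ with $i_j=\mathbf 1\{c_j>0\}$, and put $a_j=p^{(j)}(w,i)$. Then $a_j\ge1-\alpha$ if $c_j>0$, and $a_j\le\alpha$ otherwise. Hence $Z=\sum_jc_ja_j$ lies in $[1-2\alpha,1]$, and

$$\lambda_j^0=\frac{c_j(a_j-\alpha)}Z,\qquad\lambda_j^1=\frac{c_j(a_j-1+\alpha)}Z$$

are probability vectors. The test batch is $(w,i)$ followed by $m-1$ copies of $(w,\bot)$. The adversary uses $\lambda^y$, where $y=\tau(i)$ is a fair bit. Let $P^y$ be the feedback law.

Under source $j$, the mean of the first label minus $1/2$ equals $(1-\rho)(a_j-1+\alpha)$ if $y=0$, and $(1-\rho)(a_j-\alpha)$ if $y=1$. Its product with $\lambda_j^y$ is therefore the same for both $y$. Since $\lambda^0_j-\lambda^1_j=(1-2\alpha)c_j/Z$, we obtain

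$$P^0-P^1=\frac{1-2\alpha}Z\,\operatorname{Bern}(1/2)\otimes\sum_jc_jQ_j,\qquad Q_j=\operatorname{Bern}\big(\rho\tau(\bot)+(1-\rho)z_j\big)^{\otimes(m-1)}.\tag{7}$$

Each entry of $Q_j$ is a fixed polynomial in $z_j$ of degree at most $m-1$.

*Proof of Theorem 3.1(a).* Take $\ell=d$ and $\eta=\alpha$. Let $\mathcal T$ consist of $\sigma_\ell$ and the pattern obtained by flipping it outside $\bot$. By (5), the dimension is at most $d$. Since $m-1\le\ell-2$, equations (6) and (7) give $P^0=P^1$. Apply Lemma A.1 with $g(n)=n/2$. ∎

For Remark 3.2, take $d=2$ and run the test for $m=1$ independently on $m$ copies of $(w,i)$. Then $g(n)=mn/2\ge\alpha mn$.

*Proof of the lower bound in Theorem 3.2.* Take $\ell=d-1$ and $\mathcal T=\{\tau_0,\tau_1\}$, where $\tau_y(\bot)=1$ and $\tau_y(i)=y$ otherwise. By (5), the dimension is at most $d$. Constants below depend on $d,m,\rho$.

By (6) and (7), every entry of $P^0-P^1$ is $O(\eta^{d-2})$. Every entry of $P^1$ is bounded below by a positive constant. Indeed, the entries of $Q_j$ are at least $\min\{\rho,1/4\}^{m-1}$. The first label is one with probability at least $\rho$. It is zero with probability at least $\frac14\sum_{c_j<0}\lambda_j^1\ge(1-2\alpha)/4$. Therefore

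$$H^2(P^0,P^1)\le\sum_y\frac{(P^0(y)-P^1(y))^2}{P^1(y)}\le C_1\eta^{2d-4}.$$

After $n$ repetitions, the two transcript laws have total variation distance at most $\sqrt{nC_1\eta^{2d-4}}$. While this is at most $1/2$, the next prediction at $(w,i)$ costs at least $1/4$ in expectation. We may thus take $g(n)=\frac14\min\{n,\eta^{-(2d-4)}/(4C_1)\}$.

Set $\eta=\alpha T^{-1/(2d-3)}$. In Lemma A.1, one of $n$ and $T-1-n$ is at least $(T-1)/2$. Either case gives loss $\Omega(T^{1-1/(2d-3)})$. ∎

### A.3 Binary predictors

*Proof of (2).* Let $k=\min\{\lfloor m/2\rfloor,\lfloor\log_2d\rfloor-1\}$, and assume $k\ge1$. Take $I=[k]\cup\{\bot\}$. Let $\sigma_1,\dots,\sigma_{2^k}$ list all patterns that vanish at $\bot$, and let $\mathcal T$ be the same family. By (5), the dimension is at most $2^k+k\le d$.

For a $0$-trap, query two copies of each $(w,i)$ with $i\in[k]$, and fill the batch with $(w,\bot)$. Choose the source whose pattern is obtained from $\tau$ by flipping each coordinate in $[k]$ independently with probability $1/(2(1-\rho))$.

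The filler labels are zero, and the $k$ pairs are independent. In each pair, both labels are wrong with probability $(1-\rho)/2$, and each mixed outcome has probability $\rho/2$. Both are therefore right with probability $(1-\rho)/2$. The feedback law does not depend on $\tau$, so $g(n)=kn$. Lemma A.1 gives (2). ∎

This test has $M=2^k$ sources and risk $k$, so Proposition 4.2 is tight.

## B The Uncertainty Principle

Put $G_0=\{0,1-\rho\}$ and $G_1=\{\rho,1\}$. These four points are pairwise at least $\Delta$ apart. Let $\kappa=\Delta^2/4$. For a multilinear polynomial $F$ in $n$ variables, define $\|F\|=\max_{[0,1]^n}|F|$ and

$$N_b(F)=\#\{\theta\in G_{b_1}\times\dots\times G_{b_n}:|F(\theta)|\ge\kappa^n\|F\|\}.$$

**Lemma B.1.** *For every nonzero multilinear $F$ and every random $b\in\{0,1\}^n$, we have $\mathbb E\log_2N_b(F)\ge\operatorname{risk}(b)$.*

*Proof.* We use induction on $n$. For $n=0$ the count is one.

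If $g$ is an affine function with values in a normed space, and $t,t'\in[0,1]$ are at least $\Delta$ apart, then interpolation gives

$$\max\{\|g(t)\|,\|g(t')\|\}\ge\frac\Delta2\max_{u\in[0,1]}\|g(u)\|.\tag{8}$$

Apply this to $F_t=F(t,\cdot)$. At most one of the four points has $\|F_t\|<\frac\Delta2\|F\|$. Hence there is $a\in\{0,1\}$ such that both points $t,t'\in G_a$ have restrictions of norm at least $\frac\Delta2\|F\|$. Write $b=(b_1,\bar b)$, $N=N_{\bar b}(F_t)$, and $N'=N_{\bar b}(F_{t'})$.

If $b_1=a$, then $N_b(F)\ge N+N'\ge2\sqrt{NN'}$.

If $b_1\ne a$, take any $\bar\theta$ counted by $N$. Applying (8) to $F(\cdot,\bar\theta)$ gives $u\in G_{b_1}$ with

$$|F(u,\bar\theta)|\ge\tfrac\Delta2\kappa^{n-1}\|F_t\|\ge\kappa^n\|F\|.$$

The same holds for $N'$, so $N_b(F)\ge\max\{N,N'\}\ge\sqrt{NN'}$.

In both cases, $\log_2N_b(F)\ge\mathbf 1\{b_1=a\}+\frac12\log_2N+\frac12\log_2N'$. Take expectations and apply the induction hypothesis to $F_t$ and $F_{t'}$. ∎

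*Proof of Proposition 4.2.* For a distribution $P$, put $F_P(\theta)=\mathbb E_P\prod_{i\in J}(Y_i-\theta_i)$, and let $n=|J|$. For binary $y$, we have $|F_Q(\mathbf 1-y)|=Q(Y_J=y)$. Thus $\|F_Q\|\ge2^{-n}$.

A binary source with predictions $z$ contributes the polynomial $\prod_{i\in J}(\rho b_i+(1-\rho)z_i-\theta_i)$. It is nonzero at exactly one point of the grid $\prod_{i\in J}G_{b_i}$. So for $P\in\mathcal C(b)$, the polynomial $F_P$ is nonzero at no more than $M$ grid points.

Choose $P\in\mathcal C(b)$ with $\|P-Q\|_1<(\kappa/2)^n$. On $[0,1]^n$ we have $|F_Q-F_P|\le\|P-Q\|_1<\kappa^n\|F_Q\|$. Hence $N_{b_J}(F_Q)\le M$, and Lemma B.1 applies. ∎

## C Separation by Marked Predictors

We prove Proposition 3.3. Let $D=\{i:b_i\ne b_i'\}$, $A=[m]\setminus D$, and $n=|D|\ge1$.

### C.1 Many disagreements

Put $n_0=\lfloor2\log_2d\rfloor+1$, $\gamma_0=(\Delta^2/8)^{n_0}$, and $\eta_0=\gamma_0/(8n_0)$. Suppose $n\ge n_0$, and marginalize to $n_0$ coordinates of $D$.

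For the unmarked archive $f_1,\dots,f_M$, the two hulls are at $\ell_1$ distance at least $\gamma_0$. Otherwise Proposition 4.2, applied to the uniform distribution on $\{b,b'\}$, would give $n_0/2\le\log_2d$. The marks move each law by at most $2n_0\eta$ in $\ell_1$. The marked hulls are therefore at distance at least $\gamma_0/2$, which proves both parts in this case.

From now on, $n\le\lfloor2\log_2d\rfloor$.

### C.2 Reading the source from the agreement set

For $i\in A$, the mean $\theta_{s,i}=\rho b_i+(1-\rho)p^{(s)}(x_i)$ is the same under $b$ and $b'$. For $r\ne s$, we have $|\theta_{s,i}-\theta_{r,i}|=\Omega(\eta)$. This difference is at least $1/4$ if $f_s(x_i)\ne f_r(x_i)$.

Let $S$ be a set of at most $|A|+1$ sources. For $s\in S$, choose an injection $r\mapsto i(r)$ from $S\setminus\{s\}$ into $A$, and define

$$\psi_s(Y)=\prod_{r\in S\setminus\{s\}}\frac{Y_{i(r)}-\theta_{r,i(r)}}{\theta_{s,i(r)}-\theta_{r,i(r)}}.\tag{9}$$

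Under a source $r\in S$, its mean is $\mathbf 1\{r=s\}$. In particular, if $v_s$ denotes the law of $Y_A$ under source $s$, then any $|A|+1$ or fewer of the $v_s$ are linearly independent.

*Proof of part (b).* Here $|A|\ge d-1$, so we may take $S=[M]$. We choose the injections so that every $\psi_s$ has second moment $O(\eta^{-(2d-4)})$ under every source.

- If $M<d$, then (9) has at most $d-2$ factors, each of size $O(1/\eta)$.
- Suppose $M=d$ and the values $f_r(x_i)$ are not all equal for some $i\in A$. For each $s$, assign this coordinate to an $r$ with $f_r(x_i)\ne f_s(x_i)$. That factor is bounded, and $d-2$ factors remain.
- Otherwise, the assumption on $f_d$ gives $f_r(x_i)=b_i$ for all $r$ and all $i\in A$. Each numerator then has second moment $O(\eta)$. By independence, $\mathbb E\psi_s^2=O(\eta^{-(d-1)})$, and $d-1\le2d-4$.

Fix $k\in D$, and put $\phi=Y_k-(1-\rho)\sum_sp^{(s)}(x_k)\psi_s$. Its mean is $\rho b_k$ under every $P\in\mathcal C(b)$ and $\rho b_k'$ under every $P'\in\mathcal C(b')$. By Cauchy–Schwarz,

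$$\rho^2=(\mathbb E_P\phi-\mathbb E_{P'}\phi)^2\le2H^2(P,P')\big(\mathbb E_P\phi^2+\mathbb E_{P'}\phi^2\big).$$

Both second moments are $O(\eta^{-(2d-4)})$, which proves the claim. ∎

### C.3 Reaching the critical size

When $m=d$, the agreement set has $n-1$ fewer coordinates than interpolation needs. We show that the disputed coordinates make up this deficit.

*Proof of part (a).* Suppose that mixtures $\lambda$ under $b$ and $\lambda'$ under $b'$ give the same law. Let $U_s^+$ and $U_s^-$ be the laws of $Y_D$ under source $s$ with labels $b$ and $b'$, respectively. With $Z_s=\lambda_sU_s^+-\lambda_s'U_s^-$, we have

$$\sum_sv_s\otimes Z_s=0.\tag{10}$$

*Step 1: the vectors $Z_s$ span a small space.* Put $c_s=\lambda_s-\lambda_s'$. The vector $c$ is nonzero, since otherwise the means of a coordinate in $D$ would differ by $\rho$. Summing (10) over $Y_D$ gives $\sum_sc_sv_s=0$. By Appendix C.2,

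$$|\operatorname{supp}c|\ge|A|+2\ge d-n+2>2n-2.\tag{11}$$

The last step uses $d>3\lfloor2\log_2d\rfloor-4$. For $24\le d\le31$ the right side is $23$, and for $d\ge32$ we have $d>6\log_2d-4$.

In particular $M\ge|A|+2$, so the $v_s$ span a space of dimension at least $|A|+1$. By (10) and rank–nullity, the space $\mathcal Z=\operatorname{span}\{Z_s\}$ satisfies

$$\dim\mathcal Z\le M-|A|-1\le n-1.$$

*Step 2: one mark can be varied freely.* Choose a basis of $\mathcal Z$ among the $Z_s$. Since $\eta$ is rational, each basis vector is proportional to a vector with entries in $\mathbb Q(\rho,u_s,\lambda_s/(\lambda_s+\lambda_s'))$. Thus $\mathcal Z$ is the kernel of a matrix $\Pi$ over a field $\mathbb F\subseteq\mathbb R$ of transcendence degree at most $2n-2$ over $\mathbb Q(\rho)$.

By (11) and algebraic independence, some $s\in\operatorname{supp}c$ has $u_s$ transcendental over $\mathbb F$. Fix this $s$. Let $U^\pm(t)$ be the vectors obtained from $U_s^\pm$ by replacing $u_s$ with a variable $t$. Their entries lie in $\mathbb Q(\rho)[t]$.

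The linear system

$$\xi_+\Pi U^+(u_s)=\xi_-\Pi U^-(u_s),\qquad\xi_+-\xi_-=1$$

has the real solution $(\lambda_s,\lambda_s')/c_s$. It therefore has a solution in its coefficient field $\mathbb F(u_s)$. Clearing denominators and using transcendence gives polynomials $g_+\ne g_-$ such that

$$g_+(t)U^+(t)-g_-(t)U^-(t)\in\mathcal Z\qquad\text{for all }t\in\mathbb R.$$

Pair this vector with all functions of $Y_D$. The resulting polynomials in $t$ form a space $\mathcal P$ with $\dim\mathcal P\le\dim\mathcal Z\le n-1$.

*Step 3: $\dim\mathcal P\ge n$.* Index $D$ by $1,\dots,n$, and put

$$X_i=\frac{Y_i-\rho/2-(1-\rho)(1-\eta)f_s(x_i)}{(1-\rho)\eta},\qquad e_i=2b_i-1,\qquad\delta=\frac\rho{2(1-\rho)\eta}.$$

The mean of $X_i$ under $U^\pm(t)$ is $t\pm e_i\delta$. Pairing with $X_1\cdots X_j$ shows that $\mathcal P$ contains

$$\pi_j=g_+\prod_{i\le j}(t+e_i\delta)-g_-\prod_{i\le j}(t-e_i\delta),\qquad0\le j\le n.$$

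If $g_+$ and $g_-$ have different leading terms, or one is zero, these $n+1$ polynomials are nonzero and have distinct degrees. Otherwise, normalize both to be monic of degree $N$. They are then not proportional, and two cases remain.

If all $e_i$ equal one sign $e$, then $\pi_j$ has degree at most $N+j-1$. Its coefficient in that degree is $a+2je\delta$, where $a$ does not depend on $j$. This vanishes for at most one $j$, so at least $n$ of the $\pi_j$ are nonzero with distinct degrees.

If both signs occur, reorder so that $e_1=1$ and $e_2=-1$. The function $X_1-X_2\pm2\delta$ has mean zero under $U^\mp(t)$ and mean $\pm4\delta$ under $U^\pm(t)$. Multiply it by $X_3\cdots X_j$ for $2\le j\le n$. This shows that $\mathcal P$ contains both $g_+\mathbb R[t]_{\le n-2}$ and $g_-\mathbb R[t]_{\le n-2}$. These spaces have dimension $n-1$. They are distinct, because their nonzero elements of lowest degree are multiples of $g_+$ and $g_-$, respectively. Their sum has dimension at least $n$.

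Every case contradicts Step 2. ∎

## D Upper Bounds

### D.1 Forecasting the feedback

The next lemma adapts Appel & Kosoy (2025, Theorem 2). We include a proof because the correct expert here depends on the adaptively chosen inputs. The forecasts are internal and never enter the archive.

**Lemma D.1.** *Let $\operatorname{Ldim}(\mathcal H)\le d$, where $d\ge1$, and put $\beta=96d\log(mT+1)$. Whatever it deploys, the learner can compute a distribution $\widehat P_t$ after seeing $x_t$ such that, with probability at least $1-1/T$,*

$$\sum_{t=2}^TH^2\big(\widehat P_t,\mathcal C_t(y_t^*)\big)\le\beta.$$

*Proof.* Take the $N\le(mT+1)^d$ experts of (F2) for $mT$ inputs, with initial weights $w(e)=1/N$. On round $t\ge2$, expert $e$ proposes labels $b_e$. For $\phi:\{0,1\}^m\to[-1/8,1/8]$ and a distribution $Q$, define

$$G_e(\phi,Q)=\min_{P\in\mathcal C_t(b_e)}\big(\mathbb E_P\phi-\mathbb E_Q\phi-4\mathbb E_P\phi^2\big).$$

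This function is continuous, concave in $\phi$, and affine in $Q$. Let $((\phi_e)_e,\widehat P_t)$ be a saddle point of $\sum_ew(e)G_e(\phi_e,Q)$, maximized over the $\phi_e$ and minimized over $Q$.

Put $\xi_e(y)=\phi_e(y)-\mathbb E_{\widehat P_t}\phi_e\in[-1/4,1/4]$, and multiply $w(e)$ by $1+\xi_e(Y_t)$. Optimality of $\widehat P_t$ gives $\sum_ew(e)\xi_e(y)\le0$ for every $y$. The weights therefore stay positive and sum to at most one.

Each $\phi_e$ maximizes $G_e(\cdot,\widehat P_t)$. Exchange the maximum over $\phi$ with the minimum over $P$, and substitute $\phi=(P-\widehat P_t)/(8(P+\widehat P_t))$, with $0/0=0$. This gives

$$G_e(\phi_e,\widehat P_t)\ge\frac1{16}\min_{P\in\mathcal C_t(b_e)}\sum_y\frac{(P(y)-\widehat P_t(y))^2}{P(y)+\widehat P_t(y)}\ge\frac{H_{t,e}^2}{16},\qquad H_{t,e}=H(\widehat P_t,\mathcal C_t(b_e)).$$

Suppose $b_e=y_t^*$. Given the target, history, batch, and source, the law $P$ of $Y_t$ lies in $\mathcal C_t(b_e)$. Hence $\mu=\mathbb E_P\xi_e$ lies in $[0,1/4]$, and $\mathbb E_P\xi_e^2\le\mathbb E_P\phi_e^2+\mu/4$. Using $1/(1+\xi)\le1-\xi+2\xi^2$, we get

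$$\mathbb E_P\frac1{1+\xi_e}\le1-\frac{\mu-4\mathbb E_P\phi_e^2}2\le\exp(-H_{t,e}^2/32).$$

Thus $w(e)^{-1}\exp(\sum_tH_{t,e}^2/32)$, stopped before the first round on which $e$ is wrong, is a supermartingale starting at $N$. Since $w(e)\le1$, Markov's inequality shows that the stopped sum $\sum_tH_{t,e}^2$ exceeds $32\log(N^2T)\le\beta$ with probability at most $1/(NT)$. Take a union bound over the experts. On every path, one of them is never wrong. ∎

The failure event of Lemma D.1 adds at most $m$ to the expected loss. We work on its complement below.

### D.2 The marked learner

Fix a rational $\eta\in(0,\eta_0]$. For Theorem 3.2, set $\Gamma=c\eta^{2d-4}$ as in Proposition 3.3(b). For Theorem 3.1(b), let $\Gamma$ be the smallest value of $H^2(\mathcal C(b),\mathcal C(b'))$ in Proposition 3.3(a). This is positive, because the hulls are compact and disjoint, and there are finitely many choices of $M,b,b'$ and the bits $f_s(x_i)$. Put $E=\lceil4\beta/\Gamma\rceil$ and $W=2^dE+1$.

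The learner starts with $\mathcal V_1=\mathcal H$. Epoch $j$ proceeds as follows.

1. If $\mathcal V_j$ has one member, deploy it for the remaining rounds. If it is empty, deploy anything.
2. Otherwise, take $f_j$ from (F1) for $\mathcal V_j$ and deploy (1).
3. On each round, decode the labels as a vector $q_t\in\{h(x_t):h\in\mathcal V_j\}$ that minimizes $H(\widehat P_t,\mathcal C_t(q_t))$. Use $q_1=Y_1$. Record the round if $q_t\ne f_j(x_t)$.
4. After $W$ recorded rounds, end the epoch. Let $\mathcal V_{j+1}$ contain those $h\in\mathcal V_j$ with $h(x_t)=q_t$ on all but at most $E$ of these rounds.

**The dimension falls in each epoch.** Let $r=\operatorname{Ldim}(\mathcal V_j)$, and suppose that $\mathcal V_{j+1}$ also has dimension $r$. Choose $2^r$ of its members that shatter a tree of depth $r$. Since $W>2^rE$, they all agree with $q_t$ on some recorded round. They then all differ from $f_j$ at one input of that round, contradicting (F1). Hence $\operatorname{Ldim}(\mathcal V_j)\le d+1-j$, and at most $d$ marked predictors are deployed.

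**The candidates are separated by $\Gamma$.** Only the extra condition in Proposition 3.3(b) needs checking, and only in epoch $d$. There $\operatorname{Ldim}(\mathcal V_d)=1$. By (F1), at most one member of $\mathcal V_d$ differs from $f_d$ at any given input. Two distinct candidates can therefore agree only where they equal $f_d$.

**The target survives.** While $h^*\in\mathcal V_j$, a decoding error implies $H(\widehat P_t,\mathcal C_t(y_t^*))\ge\sqrt\Gamma/2$, by the triangle inequality. Lemma D.1 allows at most $E$ such rounds in total. By induction, $h^*$ is never removed.

Any round on which $f_j$ errs is either recorded or incorrectly decoded. The mark adds at most $m\eta$ per round. Consequently,

$$\mathbb EL_T\le m\eta T+m(dW+E+1)=m\eta T+O_d\Big(\frac{m\log(mT+1)}\Gamma\Big).\tag{12}$$

*Proof of Theorem 3.1(b).* For fixed $\eta$, the number $\Gamma$ depends on neither $T$ nor the class. Thus (12) gives $\limsup_T\mathcal R_T(d,m)/T\le m\eta$. Let $\eta\to0$. ∎

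*Proof of the upper bound in Theorem 3.2.* If $(\log T/T)^{1/(2d-3)}\le\eta_0$, choose a rational $\eta$ between half this number and the number itself, and apply (12). Otherwise the trivial bound $mT$ suffices. ∎

### D.3 The binary learner

We first convert approximate labels into a small number of binary predictors.

**Lemma D.2.** *Let $\varepsilon\in(0,1/4]$, $M=\lceil d/\varepsilon^4\rceil$, and $\Lambda>0$. Suppose the learner obtains a vector $q_t\in[0,1]^m$ after each round. There is a deterministic rule that always deploys at most $M$ distinct binary predictors and satisfies*

$$L_T\le(1+11\varepsilon)\Lambda+mM$$

*on every path with $\sum_t\|q_t-y_t^*\|_1\le\Lambda$.*

*Proof.* Facts (F2) and (F3) give a deterministic $[0,1]$-valued online rule for sequences of at most $M$ labeled examples. Its regret against $\mathcal H$ is at most

$$\sqrt{(Md/2)\log(eM/d)}\le M(d/M)^{1/4}\le\varepsilon M.$$

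Each completed epoch $j$ will produce a distribution $\nu_j$ on labeled examples. Let $r_j$ be the average prediction function of the online rule after independent examples from $\nu_1,\dots,\nu_{j-1}$. In epoch $j$, deploy $f_j=\mathbf 1\{r_j\ge1/2\}$.

For every input $x_{t,i}$ in the epoch, give the example $(x_{t,i},1-f_j(x_{t,i}))$ mass $|f_j(x_{t,i})-q_{t,i}|$. End the epoch after the first round on which its total mass $W_j$ reaches $W=5\Lambda/M$. Then $W\le W_j<W+m$. Normalize the masses to obtain $\nu_j$. If epoch $M$ ends, keep $f_M$ thereafter.

Let $J\le M$ be the number of completed epochs, and let $a_j$ be the $\nu_j$-probability that $h^*(x)=f_j(x)$. On $\nu_j$, the loss of $h^*$ is $a_j$ and the loss of $r_j$ is at least $1/2$. Averaging the regret bound over independent examples gives

$$\sum_{j\le J}a_j\ge J/2-\varepsilon M.\tag{13}$$

Where $h^*$ agrees with $f_j$, the mass equals $|q_{t,i}-y_{t,i}^*|$. Hence $\Lambda\ge W\sum_ja_j$. If $J=M$, then (13) gives $\Lambda\ge WM/4>\Lambda$. So $J<M$.

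At each input, the loss of $f_j$ minus the loss of $q_t$ equals the mass if $f_j$ is wrong, and minus the mass otherwise. The unfinished epoch has mass less than $W$. By (13),

$$L_T-\Lambda\le\sum_{j\le J}W_j(1-2a_j)+W\le2\varepsilon MW+mM+W\le11\varepsilon\Lambda+mM.\qquad∎$$

*Proof of (3) and (4).* Put $n=\lfloor2\log_2M\rfloor+1$, $R=\lceil16/\varepsilon^2\rceil$, and $\gamma=\frac12(\Delta^2/8)^{Rn}$. The learner runs Lemma D.2, so its archive always has at most $M$ binary members. For $t\ge2$, define

$$\mathcal B_t=\{b\in\{0,1\}^m:H(\widehat P_t,\mathcal C_t(b))<\gamma\}.$$

We claim that some $q_t\in[0,1]^m$ satisfies

$$\|q_t-b\|_1\le(1+\varepsilon)\log_2M\qquad\text{for all }b\in\mathcal B_t.\tag{14}$$

By the minimax theorem, it suffices to bound $\operatorname{risk}(b)$ by the same quantity for every random $b$ supported on $\mathcal B_t$.

Proposition 4.2 shows that any two members of $\mathcal B_t$ differ in fewer than $n$ coordinates. Thus $R$ independent copies of $b$ all agree outside a set of at most $Rn$ coordinates. Applying Proposition 4.2 to this set shows that their empirical distribution has risk at most $\log_2M$.

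Consider a coordinate whose less likely value has probability $p\le1/2$ and empirical frequency $\hat p$. Its empirical risk is $\hat p-2(\hat p-1/2)_+$.

- If $p\ge1/4$, then $2\mathbb E(\hat p-1/2)_+\le\mathbb E|\hat p-p|\le\sqrt{p/R}\le2p/\sqrt R$.
- If $p<1/4$, then $(\hat p-1/2)_+\le(\hat p-p)^2$, so $2\mathbb E(\hat p-1/2)_+\le2p/R$.

Summing over coordinates gives $(1-\varepsilon/2)\operatorname{risk}(b)\le\log_2M$, which proves (14).

Use these vectors, with $q_1=Y_1$. By Lemma D.1, the vector $y_t^*$ lies outside $\mathcal B_t$ on at most $\beta/\gamma^2$ rounds. We may therefore take

$$\Lambda=(1+\varepsilon)T\log_2M+m\beta/\gamma^2.$$

Since $(1+11\varepsilon)(1+\varepsilon)\le1+15\varepsilon$ and $\gamma^{-2}=M^{O_\rho(1/\varepsilon^2)}$, Lemma D.2 gives (3).

Choosing $\varepsilon=1/\log_2d$ in (3) gives the second term in (4). For the first term, apply Lemma D.2 with $q_t\equiv1/2$ and $\Lambda=mT/2$. Let $T\to\infty$, and then let $\varepsilon\to0$. ∎
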